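\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\At}{\mathit{At}}
\newcommand{\Head}{\mathit{Head}}
\newcommand{\Body}{\mathit{Body}}
\newcommand{\SM}{\mathit{SM}}
\newcommand{\JM}{\mathit{JM}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\as}{\mathit{as}}
\newcommand{\su}{\mathit{sup}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Support Graphs via Smallest Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cabalar and Mu\~niz proved that every stable model of a disjunctive logic program over a finite signature is justified: its atoms can be labelled with distinct supporting rules without creating a positive cycle.
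This note gives a one-paragraph proof that needs no auxiliary results and builds no partial graphs.
We fix one true head atom for each rule with a true body, and label each atom with the last rule of one of its smallest proofs.
The same point of view yields a single short argument for the soundness and completeness of their encoding of explanations in Answer Set Programming.
The arguments also apply to infinite signatures, provided that each rule is finite and acyclicity is strengthened to well-foundedness.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A user of Answer Set Programming (ASP) \citep{BET11} often wants to know why the atoms of an answer set are true.
\citet{CM24} answer this question with an \emph{explanation}, an acyclic graph in which each true atom is labelled with a rule that produces it and no rule is used twice.
Models that have an explanation are called \emph{justified}.
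Their main theorem says that every stable model is justified, even if the program has disjunctive heads.
They also prove that the ASP encoding behind their tool \texttt{xclingo} computes exactly the explanations of a given stable model.

The main theorem requires a labelling that is both injective and acyclic.
The original proof transfers the problem to the program reduct and then grows a graph with a non-deterministic algorithm, which has to preserve both properties from one iteration to the next.

In this note, we obtain the two properties separately, each from a single choice.
If every rule is told in advance which head atom it may produce, then \emph{any} labelling that respects this selection is injective.
If every atom takes the last rule of a smallest proof, then the labelling is acyclic, however ties are broken.
The atoms can therefore be labelled independently of one another.
Head selection and smallest proofs are both known devices, and \citet{ACMPV25} have already related the former to justified models.
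Our contribution is the direct proof that results from combining them.

Section~\ref{sec:graphs} recalls the definitions and proves the main theorem, followed by its converse for non-disjunctive programs.
Section~\ref{sec:encoding} deals with the encoding.
Section~\ref{sec:related} compares the argument with earlier ones and gives the sources of its ingredients, and Section~\ref{sec:conclusions} sums up.

\section{Explanations from Smallest Proofs}
\label{sec:graphs}

We work in the setting of \citet{CM24}.
Let $\At$ be a finite set of atoms (Remark~\ref{rem:infinite} covers the infinite case).
A \emph{program} $P$ is a set of rules
\begin{equation}
\ell:\ p_1 \vee \dots \vee p_m \leftarrow q_1 \wedge \dots \wedge q_n \wedge \neg s_1 \wedge \dots \wedge \neg s_j \wedge \neg\neg t_1 \wedge \dots \wedge \neg\neg t_k
\label{f:rule}
\end{equation}
over $\At$, with $m,n,j,k \geq 0$.
Different rules have different labels $\ell$, so we identify a rule with its label.
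For a rule $r$ of this form, $\Head(r)$ is the consequent, $\Body(r)$ is the antecedent, and $\Body^-(r)$ is the conjunction of the negated and doubly negated atoms.
We put $H(r)=\{p_1,\dots,p_m\}$ and $B^+(r)=\{q_1,\dots,q_n\}$.
A rule with $m=0$ is a \emph{constraint}, and $P$ is \emph{non-disjunctive} if $|H(r)|\leq 1$ for all $r \in P$.

A set $I \subseteq \At$ is a \emph{model} of $P$ if it satisfies all the rules classically.
It is a \emph{stable model}, or \emph{answer set}, if it is a minimal model of the \emph{reduct}
\[
P^I = \bigl\{\, \Head(r) \leftarrow \textstyle\bigwedge B^+(r) \ \bigm|\ r \in P,\ I \models \Body^-(r) \,\bigr\}
\]
\citep{GL91}.
Stable models are models, since $I \models P^I$ and $I \models P$ are the same condition.

\begin{definition}[Explanation/Justified model]\label{def:exp}
Let $I$ be a model of $P$.
A \emph{step} is a pair $(r,p)$ with $r \in P$, $I \models \Body(r)$ and $p \in H(r) \cap I$.
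A \emph{labelling} is a function $\lambda: I \to P$ such that $(\lambda(p),p)$ is a step for every $p \in I$.
Its \emph{graph} has vertex set $I$ and an edge $(q,p)$ for each $p \in I$ and $q \in B^+(\lambda(p))$.
This labelled graph is a \emph{support graph} if $\lambda$ is injective, and an \emph{explanation} if it is also acyclic.
The model $I$ is \emph{justified} if it has an explanation.
\end{definition}

These are the notions in Definitions~1 and~2 of \citet{CM24}, phrased in terms of the labelling, which determines the edges.
We do not distinguish a labelling from its graph.
The sets of stable and justified models of $P$ are denoted by $\SM(P)$ and $\JM(P)$.

We read a step $(r,p)$ as the inference ``from the atoms in $B^+(r)$, conclude $p$'', and form proofs in the usual way.

\begin{definition}[Proof]\label{def:proof}
Let $S$ be a set of steps.
An \emph{$S$-proof} of $p$ is a finite tree whose root is a step $(r,p) \in S$, called its \emph{last step}, and whose immediate subtrees are one $S$-proof of each $q \in B^+(r)$.
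Its \emph{size} is its number of nodes.
We write $\Cn(S)$ for the set of atoms that have an $S$-proof, which is a subset of $I$.
\end{definition}

\begin{theorem}[{\citealp[Theorem~1]{CM24}}]\label{th:main}
$\SM(P) \subseteq \JM(P)$ for every program $P$.
\end{theorem}

\begin{proof}
Let $I$ be a stable model.
As $I \models P$, we can fix an atom $h(r) \in H(r) \cap I$ for each rule $r$ with $I \models \Body(r)$.
Let $S$ consist of the steps $(r,h(r))$.
The set $\Cn(S) \subseteq I$ is a model of $P^I$: if $I \models \Body^-(r)$ and $B^+(r) \subseteq \Cn(S)$, then $I \models \Body(r)$, and so $h(r) \in \Cn(S)$.
By minimality, $\Cn(S)=I$.
For each $p \in I$, let $(\lambda(p),p)$ be the last step of a smallest $S$-proof of $p$.
The labelling $\lambda$ is injective because $h(\lambda(p))=p$.
It is acyclic because, for each edge $(q,p)$, that proof of $p$ properly contains a proof of $q$, so the least proof size increases strictly along edges.
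\end{proof}

The next example shows what each of the two choices is for.

\begin{example}
The program
\[
\ell_1:\ p \vee q \qquad\qquad \ell_2:\ q \leftarrow p \qquad\qquad \ell_3:\ p \leftarrow q
\]
from Example~4 of \citet{CM24} has the stable model $\{p,q\}$.
With $h(\ell_1)=p$, the smallest proofs end with $(\ell_1,p)$ and $(\ell_2,q)$, which gives the explanation $\ell_1{:}\,p \longrightarrow \ell_2{:}\,q$.
Without the selection $h$, the smallest proofs of both atoms would end with $\ell_1$, and injectivity would fail.
With $h$ but with arbitrary proofs, we could prove $p$ through $\ell_1,\ell_2,\ell_3$ and obtain a cycle between $\ell_3{:}\,p$ and $\ell_2{:}\,q$.
\end{example}

We now turn to two results that accompany the main theorem in \citet{CM24}: its partial converse and the correctness of the encoding.
Both follow from one observation, in which we identify a labelling $\lambda$ with its set of steps $\{(\lambda(p),p) \mid p \in I\}$.

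\begin{proposition}\label{prop:acyclic}
A labelling $\lambda$ of a model $I$ is acyclic iff $\Cn(\lambda)=I$.
\end{proposition}

\begin{proof}
If the graph is acyclic then, as it is finite, we can use induction along its edges: $\lambda$-proofs of the predecessors of $p$, together with the step $(\lambda(p),p)$, form a $\lambda$-proof of $p$.
Conversely, suppose that $\Cn(\lambda)=I$.
Every $\lambda$-proof of $p$ ends with $(\lambda(p),p)$, so it properly contains a $\lambda$-proof of each predecessor of $p$.
Hence the least proof size increases strictly along edges.
\end{proof}

\begin{theorem}[{\citealp[Theorem~2]{CM24}}]\label{th:normal}
$\SM(P)=\JM(P)$ for every non-disjunctive program $P$.
\end{theorem}

\begin{proof}
One inclusion is Theorem~\ref{th:main}.
For the other, let $\lambda$ be an explanation of a model $I$.
For each step $(r,p)$, the reduct $P^I$ contains $p \leftarrow \bigwedge B^+(r)$.
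So every model of $P^I$ contains $\Cn(\lambda)$, which is $I$ by Proposition~\ref{prop:acyclic}.
Since $I \models P^I$, the model $I$ is stable.
\end{proof}

\section{Correctness of the ASP encoding}
\label{sec:encoding}

Let $I$ be a model of $P$.
The encoding $x(P,I)$ of \citet{CM24} uses $\as(p)$ for ``$p$ is in $I$'', $\su(r)$ for ``$r$ supports an atom of $I$'', $f(r,p)$ for ``$r$ is fired to produce $p$'', and $f(p)$ for ``$p$ is produced''.
It has a fact $\as(p)$ for each $p \in I$.
For each $r \in P$, $p \in H(r)$ and $p' \in H(r)\setminus\{p\}$ it has the constraint
\begin{equation}
\bot \leftarrow f(r,p) \wedge f(r,p'), \label{f:inj}
\end{equation}
and for each $r \in P$ and $p \in H(r)$ it has the rules
\begin{align}
\su(r) &\leftarrow \as(p) \wedge \Body(r)^{\as}, \label{f:sup}\\
\{f(r,p)\} &\leftarrow \as(p) \wedge \su(r) \wedge \textstyle\bigwedge_{q \in B^+(r)} f(q). \label{f:choice}
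\end{align}
Here $\Body(r)^{\as}$ is $\Body(r)$ with every atom $a$ replaced by $\as(a)$, and a choice rule $\{a\} \leftarrow B$ means $a \leftarrow B \wedge \neg\neg a$.
Finally, $x(P,I)$ has the ground instances of
\begin{align}
f(A) &\leftarrow f(L,A) \wedge \as(A), \label{f:proj}\\
\bot &\leftarrow \neg f(A) \wedge \as(A), \label{f:total}\\
\bot &\leftarrow f(L,A) \wedge f(L',A) \wedge L \neq L' \wedge \as(A). \label{f:fun}
\end{align}

This program is non-disjunctive.
We use the standard description of the answer sets of such a program: $J$ is an answer set iff it satisfies the constraints and is the set of atoms derivable by Modus Ponens from the reduct, with respect to $J$, of the other rules.
(The derivable atoms form the least model of that reduct, and reduced constraints stay true when atoms are removed.)

For a set $S$ of steps, define
\begin{align*}
K &= \{\as(p) \mid p \in I\} \cup \{\su(r) \mid (r,p) \text{ is a step for some } p\},\\
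J_S &= K \cup \{f(p) \mid p \in I\} \cup \{f(r,p) \mid (r,p) \in S\}.
\end{align*}
The next statement contains Theorems~4 and~5 of \citet{CM24}, which concern a stable model $I$.

\begin{theorem}[Soundness and completeness]\label{th:encoding}
For every model $I$ of $P$, the map $\lambda \mapsto J_\lambda$ is a bijection from the explanations of $I$ to the answer sets of $x(P,I)$.
Under this bijection, $f(r,p) \in J_\lambda$ iff $\lambda(p)=r$.
\end{theorem}

\begin{proof}
In any answer set, the facts and \eqref{f:sup} force the $\as$ and $\su$ atoms to be those of $K$.
Then \eqref{f:choice} can derive $f(r,p)$ only if $(r,p)$ is a step, while \eqref{f:proj} and \eqref{f:total} make $f(p)$ true exactly for $p \in I$.
So every answer set is $J_S$ for a unique set $S$ of steps.
It remains to see which sets $S$ occur.

Let $S$ be any set of steps.
Then $J_S$ satisfies \eqref{f:total}, and it satisfies \eqref{f:inj} and \eqref{f:fun} iff no two steps of $S$ share a rule or a conclusion.
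In the reduct with respect to $J_S$, the facts and \eqref{f:sup} derive exactly $K$.
Once the $\as$ and $\su$ atoms are evaluated, the only instances of \eqref{f:choice} and \eqref{f:proj} that can be used are
\[
f(r,p) \leftarrow \textstyle\bigwedge_{q \in B^+(r)} f(q)
\qquad\text{and}\qquad
f(p) \leftarrow f(r,p),
\qquad\text{for } (r,p) \in S.
\]
Each such pair of rules performs the step $(r,p)$, so $f(p)$ is derivable iff $p \in \Cn(S)$.
Nothing outside $J_S$ is derivable.
Since $B^+(r) \subseteq I$ for every step $(r,p)$, all of $J_S$ is derivable iff $\Cn(S)=I$.

Thus $J_S$ is an answer set iff $\Cn(S)=I$ and no two steps of $S$ share a rule or a conclusion.
As every atom of $\Cn(S)$ is the conclusion of a step of $S$, this says that $S$ is an injective labelling with $\Cn(S)=I$.
By Proposition~\ref{prop:acyclic}, these labellings are exactly the explanations.
\end{proof}

\begin{remark}[Infinite signatures]\label{rem:infinite}
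\citet[footnote~1]{CM24} set infinite signatures aside, noting that an explanation should then still give a finite proof of each atom.
Suppose that $\At$ is arbitrary and each rule is finite, and assume the axiom of choice.
Replace ``acyclic'' by the stronger condition \emph{well-founded}, meaning that there is no infinite sequence of edges $\dots \to p_2 \to p_1 \to p_0$.
Then Theorems~\ref{th:main}--\ref{th:encoding} and Proposition~\ref{prop:acyclic} hold with the same proofs.
Indeed, we always established acyclicity through a natural number that increases strictly along edges, and this gives well-foundedness.
Finiteness of $\At$ was used only for the induction in Proposition~\ref{prop:acyclic}, for which well-foundedness suffices.
In particular, every stable model has an explanation $\lambda$ in which each atom has a finite $\lambda$-proof.
Plain acyclicity would not be enough for Theorem~\ref{th:normal}: the set $\{p_i \mid i \geq 0\}$ has an acyclic support graph under $\{p_i \leftarrow p_{i+1} \mid i \geq 0\}$, but it is not stable.
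\end{remark}

\section{Related work}
\label{sec:related}

Theorem~\ref{th:main} is due to \citet{CM23,CM24}.
In the second paper, Propositions~1 and~3 move supporting rules and explanations between $P$ and $P^I$.
An algorithm then repeatedly finds a rule of $P^I$ that the current set of atoms violates, and adds one of its head atoms to the graph.
One has to verify that the choices can be made, that the atoms stay within $I$, that the loop stops, that it stops at $I$, and that no iteration repeats a label or closes a cycle.
Our proof uses the minimality of $I$ for the same purpose as theirs, namely to show that all of $I$ is reached.
It has no transfer of explanations, no intermediate graphs and no termination argument.
Nor does it keep track of which rules have been used, since $h$ is a left inverse of the labelling.
For the encoding, the original soundness proof deletes a hypothetical cycle from an answer set and examines the rules that might become false, and the completeness proof is a separate translation of proof trees.
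Theorem~\ref{th:encoding} uses that translation in both directions, so the first argument is no longer needed.

The closest later work is that of \citet{ACMPV25}.
They quote Theorem~\ref{th:main} and show that justified models coincide with the stable models obtained by reading disjunctions as \emph{forks} (their Theorem~4).
These coincide in turn with the candidate stable models defined by head selection functions (their Theorem~5).
The connection between justified models and head selection is therefore theirs.
Theorem~\ref{th:main} can also be read off from their Corollary~1 and Theorem~4.
That route establishes more, but it passes through the denotational semantics of forks and a theorem on their elimination, neither of which is needed here.

Replacing disjunctive heads by selected atoms is an older idea.
It appears in the split programs of \citet{SI94}, the selector stable models of \citet{MR12} and the determining inference semantics of \citet{SE19}, all of which relate the resulting models to the ordinary stable models.
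Our $h$ is a head selection function, and the equality $\Cn(S)=I$ is the known fact that a stable model survives such a selection.
Ranking atoms by their derivations goes back to the fixpoint stages of \citet{vEK76} and underlies the well-supported models of \citet{Fages94}; Proposition~\ref{prop:acyclic} is an elementary case of the latter characterisation.
Proof trees of least height are used to explain Datalog answers by \citet{ZSS19}.
None of these results is assumed in the proof of Theorem~\ref{th:main}.
For other kinds of explanation in ASP, see the survey by \citet{EGS26}.

\section{Conclusions}
\label{sec:conclusions}

An explanation of a stable model can be written down directly.
A selection of head atoms makes the labels distinct, smallest proofs exclude cycles, and stability guarantees that every true atom has a proof.
Reading acyclicity as provability also gives the converse for non-disjunctive programs and the bijection between explanations and the answer sets of the encoding.
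For finite rules and well-founded explanations, the same proofs cover infinite signatures.

\end{document}
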